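\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{noitemsep}
\newtcolorbox{problemBox}{colback=white,colframe=black,boxrule=0.5pt}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{observation}[definition]{Observation}

\title{Eliciting Pairwise-Stable Seating Arrangements\\ with Subquadratically Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seating arrangement is pairwise-stable if no two agents prefer each other to their best neighbours. Glitzner showed that a planner who knows all preferences and may design the seating graph can always achieve this with tables of three seats. We ask how much the planner has to find out about the preferences, and whether larger tables help. For stable matching among $n$ agents, $\Omega(n^2)$ yes/no queries are known to be necessary.

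We show that for every $\varepsilon>0$ there is a table size, independent of $n$, at which a randomised planner who may choose the shapes of the tables finds an exactly stable arrangement with $O(n^{1+\varepsilon})$ queries in expectation. Each query asks one agent whether a given list contains somebody they prefer to a given person. The result holds for all complete weak preferences. It bounds the number of queries only, and not the planner's running time.

We complement this with lower bounds for arbitrary yes/no queries to individual agents. Tables of three seats require $\Omega(n^2)$ queries, and so do path- or tree-shaped tables of any fixed size. For unrestricted shapes, $n^{1+o(1)}$ queries suffice if and only if the permitted table size tends to infinity with $n$.
\end{abstract}

\noindent seat arrangement; stable matching; preference elicitation; query complexity.

\section{Introduction}

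\subsection{Motivation}

Glitzner \cite{glitzner} recently proposed a model of seat arrangement and team formation in which the planner chooses the target graph. Agents judge a seat by their best neighbour, and an arrangement is \emph{stable} if no two agents would both gain by leaving together. A little freedom removes the existence problem familiar from {\sc Stable Roommates}. Every preference system has a \emph{bundle}, which is a stable arrangement on paths of at most three vertices. A bundle can be computed in $O(n^2)$ time, and its paths can then be joined into longer tables.

That construction starts from the complete preference lists. The organiser of a large conference dinner or hackathon does not have these lists, and obtaining them may cost far more than processing them. In stable matching this cost cannot be avoided: any procedure needs $\Omega(n^2)$ bits from the agents in the worst case, even if it is adaptive and randomised \cite{segal,gnor}. It is therefore natural to ask the following.

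\begin{quote}
\emph{Can the freedom to design the tables be exchanged for information? That is, can a planner who may use larger, but still bounded, tables guarantee stability while learning much less about the agents?}
\end{quote}

A small example suggests why the answer might be yes. Suppose that the first choices of $a_1,a_2,a_3,a_4$ are $a_2,a_3,a_4,a_1$, respectively. At a round table of four, each of them sits next to their first choice, and the rest of their lists is irrelevant. If the table is opened into a path, one of them loses their first choice, and the planner must now rule out blocking pairs between this agent and everybody else in the room. Short cycles of agents can thus save queries. The difficulty is that first choices need not form any short cycle, and that the planner must exclude every single blocking pair.

\subsection{Our Contributions}

We study the following problem. A \emph{table} is a connected component of the seating graph, and a \emph{query} is a yes/no question to one agent about their own preferences.

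\begin{problemBox}
\textsc{$s$-SeatsElicitation}\\[4pt]
\textbf{Input:} Query access to $n$ agents with complete weak preferences over each other.\\[2pt]
\textbf{Output:} A seating graph whose tables have at most $s$ seats each, and a stable arrangement of all agents on it.
\end{problemBox}

A solution exists whenever $s\geq3$ \cite{glitzner}. Our algorithm uses only \emph{menu queries}, of the form ``is there somebody in the set $Y$ whom you strictly prefer to $z$?''. Our main result is that tables of constant size bring the exponent of the number of queries arbitrarily close to $1$.

\begin{theorem}\label{thm:upper}
Let $3\leq k\leq n$ and $s\geq(5k)^{32k}$ be integers. There is a randomised algorithm for {\sc $s$-SeatsElicitation} whose output is always correct and which, on every instance, asks $O(k\,n^{1+2/k}\log^3n)$ menu queries in expectation. The implied constant is absolute.
\end{theorem}

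Each table produced by the algorithm contains at most one cycle. Since additional edges preserve stability, the tables can be completed to cliques, so the theorem also applies to teams of size at most $s$. We do not claim a polynomial running time for the planner. To the best of our knowledge, no $o(n^2)$ query bound was previously known for any constant table size.

Our second result shows that both the size and the shape of the tables matter.

\begin{theorem}\label{thm:lower}
Fix $s\geq3$. Consider a randomised algorithm that uses arbitrary queries and solves {\sc $s$-SeatsElicitation} with probability at least $2/3$ on every instance with strict preferences. Its worst-case expected number of queries is
\begin{enumerate}[label=(\alph*)]
\item $\Omega\big(n^{1+1/(2\lfloor s/2\rfloor-1)}\big)$, which is $\Omega(n^2)$ for $s=3$; and
\item $\Omega(n^2)$ if all tables that it outputs are trees (for example, paths).
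\end{enumerate}
\end{theorem}

In particular, finding a bundle by any method takes $\Omega(n^2)$ queries, and so does finding a stable arrangement on path-shaped tables of any fixed size. The two theorems together determine when almost linear elicitation is possible.

\begin{corollary}\label{cor:iff}
Let $s(n)\geq3$. Then {\sc $s(n)$-SeatsElicitation} can be solved with probability at least $2/3$ using $n^{1+o(1)}$ queries in expectation if and only if $s(n)\to\infty$.
\end{corollary}

The idea behind Theorem \ref{thm:upper} is as follows. Say that $u$ \emph{desires} $v$ if $u$ prefers $v$ to the neighbour that the planner has promised to $u$. The arrangement is stable if all desires fit inside one tournament, and a proposed tournament can be checked with one query per agent. There are far too many tournaments to learn a suitable one from a small sample. However, digraphs without short directed cycles fit inside a much smaller family of tournaments. We therefore sample some desires, and use the extra seats to remove all short cycles from the sample. A tournament from the small family then contains the remaining sampled desires, and hence almost all remaining desires. A constant number of reweighted rounds turns ``almost all'' into ``all''.

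\subsection{Related Work}

\textbf{Communication in stable matching.} Ng and Hirschberg \cite{ng} proved a quadratic lower bound for deterministic algorithms with random access to the preference lists. Segal \cite{segal} proved one for deterministic and nondeterministic communication, and our tournaments are a form of his supporting budget sets. The work closest to ours is by Gonczarowski, Nisan, Ostrovsky and Rosenbaum \cite{gnor}, who extended the bound to randomised two-party protocols and to matchings that are close to stable ones. Our hard instances encode set disjointness in the preferences, as theirs do. Their theorem does not apply directly, because a stable seating need not reveal a stable matching. Positive results are known under assumptions on the preferences \cite{ashlagi}, and there are distributed algorithms with few rounds that tolerate a small fraction of blocking pairs \cite{or,chang}. Theorem \ref{thm:upper} needs neither relaxation.

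\textbf{Relaxed feasibility.} Preferences that depend on the best member of a coalition were studied by Cechl\'arov\'a and Romero-Medina \cite{cechlarova}, and the use of cycles of agents goes back to Gale's top trading cycles \cite{shapleyscarf}. Nguyen and Vohra \cite{nguyen} and Cs\'aji \cite{csaji} obtain near-feasible stable solutions by rounding the output of Scarf's lemma. The proof of Lemma \ref{lem:improve} begins in the same way. Those works relax capacities in order to restore existence, whereas we relax table sizes in order to save queries.

\textbf{Learning and information.} Lemma \ref{lem:tournaments} applies the disambiguation argument of Alon, Hanneke, Holzman and Moran \cite{ahhm} for partial concept classes to digraphs of large girth. Our sampling analysis is an Occam's razor argument \cite{occam}. The reweighting follows Clarkson \cite{clarkson}, with a large multiplier as in \cite{akz}. The lower bounds use the information-theoretic method of Bar-Yossef, Jayram, Kumar and Sivakumar \cite{bjks}.

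\subsection{Structure of the Paper}

Section \ref{sec:prelim} fixes the model and states the known results that we use. Section \ref{sec:construct} develops the combinatorial tools. Section \ref{sec:elicit} applies them to prove Theorem \ref{thm:upper}, and Section \ref{sec:lower} proves Theorem \ref{thm:lower} and Corollary \ref{cor:iff}. Section \ref{sec:conclusion} lists open problems.

\section{Formal Definitions and Preliminary Results}\label{sec:prelim}

\subsection{Formal Definitions}

Let $A$ be a set of $n\geq 3$ agents. Each $u\in A$ has a weak order $\succsim_u$ over $A\setminus\{u\}$, with strict part $\succ_u$. We extend it by placing $u$ itself strictly last, to represent sitting alone. An \emph{arc} is an ordered pair of distinct agents, and a \emph{digraph} is a set of arcs. Two opposite arcs form a directed cycle of length $2$. A \emph{tournament} contains exactly one arc from each pair of opposite arcs. Logarithms are to base $2$ unless written $\ln$.

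Deleting empty seats changes nobody's neighbours, enlarges no table and creates no cycle. We may therefore identify agents with their seats.

\begin{definition}[Stable Seating \cite{glitzner}]
An \emph{$s$-seating} is a simple graph $G$ on $A$ whose components have at most $s$ vertices each. Let $b(u)$ be a most preferred neighbour of $u$ in $G$, with $b(u)=u$ if $u$ is isolated. Agents $u,v$ \emph{block} $G$ if $v\succ_u b(u)$ and $u\succ_v b(v)$. The seating is \emph{stable} if no two agents block it.
\end{definition}

\begin{definition}[Queries]
A \emph{query} names an agent $u$ and a Boolean function of $\succsim_u$, and is answered truthfully. The \emph{menu query} $(u,Y,z)$, for $Y\subseteq A$ and $z\in A$, asks whether $v\succ_u z$ for some $v\in Y$. It is a \emph{comparison query} if $|Y|=1$. Queries may be adaptive. The \emph{cost} of an algorithm is the maximum, over all instances, of its expected number of queries.
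\end{definition}

\subsection{Combinatorial Background}

We use three classical theorems. In the first two, $\mathcal C$ is a finite family of non-empty subsets of $A$, with repetitions allowed.

\begin{theorem}[Scarf \cite{scarf}; Aharoni and Fleiner \cite{af}]\label{thm:scarf}
Suppose that every $u\in A$ has a linear order $\geq_u$ on the members of $\mathcal C$ containing $u$. Then there is $x\in\mathbb R_{\geq0}^{\mathcal C}$ such that $\sum_{C\ni u}x_C\leq1$ for all $u$, and every $C\in\mathcal C$ contains some $u$ with $\sum_{C'\ni u,\;C'\geq_u C}x_{C'}=1$.
\end{theorem}

\begin{theorem}[Beck and Fiala \cite{bf}]\label{thm:bf}
Suppose that all members of $\mathcal C$ have at most $\ell$ elements. Then the entries of any $y\in\mathbb R^{\mathcal C}$ can be rounded to integers $z_C\in\{\lfloor y_C\rfloor,\lceil y_C\rceil\}$ so that $|\sum_{C\ni u}(z_C-y_C)|\leq\ell$ for all $u$.
\end{theorem}

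\begin{theorem}[Haxell \cite{haxell}]\label{thm:haxell}
Let $\Delta\geq1$. If the vertices of a graph of maximum degree at most $\Delta$ are partitioned into sets of size at least $2\Delta$, then some independent set contains one vertex from each set.
\end{theorem}

We also use two facts about girth. An $n$-vertex graph without cycles of length at most $2k$ has at most $2n^{1+1/k}$ edges (the Moore bound; see \cite{ahl}). For all $s$ and $\delta>0$, there is a graph without cycles of length at most $s$ in which every independent set contains less than a $\delta$ fraction of the vertices \cite{erdos}.

\subsection{Comparison Queries Are Not Enough}

The next observation will be used in all of our lower bounds.

\begin{observation}\label{obs:yao}
Suppose that an algorithm of cost $Q$ succeeds with probability at least $2/3$ on every instance with strict preferences. For every distribution on such instances, some deterministic algorithm with the same type of queries asks at most $6Q$ queries, always outputs an $s$-seating, and fails with probability at most $1/2$. If the first algorithm only outputs forests, so does the second.
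\end{observation}
\begin{proof}
Output the edgeless graph whenever the algorithm would exceed $6Q$ queries or would not output an $s$-seating. By Markov's inequality, this adds at most $1/6$ to the failure probability. Then fix the random choices by averaging.
\end{proof}

It is essential for Theorem \ref{thm:upper} that a query may mention many agents.

\begin{proposition}
If $3\leq s\leq n/4$, then every algorithm that solves {\sc $s$-SeatsElicitation} with probability at least $2/3$ using only comparison queries has cost $\Omega(n^2)$.
\end{proposition}
\begin{proof}
Fix a strict instance. Choose a uniformly random pair of agents and move each to the top of the other's list. Take the algorithm that Observation \ref{obs:yao} gives for this distribution, and consider its run on the unmodified instance. The answer to $(u,\{v\},z)$ can only change if the chosen pair is $\{u,v\}$ or $\{u,z\}$. The output has at most $n(s-1)/2\leq\frac14\binom n2$ edges. For all but $12Q+\frac14\binom n2$ choices of the pair, the output is therefore unchanged and the pair blocks it. Hence $12Q\geq\frac14\binom n2$.
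\end{proof}

\section{Constructing Small Tables from Partial Information}\label{sec:construct}

\subsection{Introducing Pointer Maps}

We describe a seating by promising one neighbour to each agent.

\begin{definition}[Pointer Map]
A \emph{pointer map} is a function $q:A\to A$. It \emph{moves} $u$ if $q(u)\neq u$. Its graph $G_q$ has the edges $\{u,q(u)\}$ for all moved agents $u$, and its \emph{width} is the largest number of vertices in a component of $G_q$. Its \emph{desire digraph} is
\[D(q)=\{(u,v):v\succ_u q(u)\}.\]
We call $q$ \emph{closed} if it maps moved agents to moved agents.
\end{definition}

Each component of $G_q$ contains exactly one cycle of the function $q$, possibly a fixed point, and iterating $q$ from any agent of the component leads to this cycle. Moreover, $b(u)\succsim_u q(u)$ in $G_q$, which gives the following.

\begin{observation}\label{obs:stable}
If $D(q)$ contains no two opposite arcs, then $G_q$ is stable.
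\end{observation}

We will repeatedly give some agents new pointers while the others keep their old ones. The \emph{overlay} $p\triangleright q$ maps $u$ to $p(u)$ if $p$ moves $u$, and to $q(u)$ otherwise.

\begin{lemma}\label{lem:overlay}
If $p$ is closed and has width at most $s_1$, and $q$ has width at most $s_2$, then $p\triangleright q$ has width at most $s_1s_2$.
\end{lemma}
\begin{proof}
Let $r=p\triangleright q$ and let $U$ be the set of agents moved by $p$. Then $r$ agrees with $p$ on $U$, and $r(U)\subseteq U$. Consider a component $W$ of $G_r$. If $W\cap U=\varnothing$, then $W$ is connected in $G_q$, so $|W|\leq s_2$.

Otherwise, the cycle of $r$ in $W$ lies in $U$. Every agent of $W\cap U$ reaches this cycle by iterating $p$, so $|W\cap U|\leq s_1$. Every agent of $W$ reaches $U$ by iterating $r$, and follows $q$ until it first does so. Thus $W$ is covered by at most $s_1$ components of $G_q$.
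\end{proof}

\subsection{Eliminating Short Cycles of Desires}

A permutation is a closed pointer map, but its cycles may be long. The next lemma breaks them up by diverting some agents onto short cycles.

\begin{lemma}\label{lem:cut}
Let $\ell\geq2$, and let $\mathcal F$ be a family of directed cycles of lengths between $2$ and $\ell$, with every agent on at most $4\ell$ of them. Let $\pi$ be a permutation of $A$ such that $(u,\pi(u))$ is an arc of a cycle in $\mathcal F$ whenever $\pi$ moves $u$. Then there is a closed pointer map $p$ of width at most $24\ell^4$ that moves every agent moved by $\pi$, and such that $(u,p(u))$ is an arc of a cycle in $\mathcal F$ whenever $p$ moves $u$.
\end{lemma}
\begin{proof}
Put $L=8\ell^3$. Divide each cycle of $\pi$ into consecutive \emph{blocks} of exactly $L$ agents and one remainder of fewer than $L$ agents. For each agent $u$ in a block, fix a cycle $C_u\in\mathcal F$ through $u$. Say that two such agents $u\neq v$ conflict if $C_u$ and $C_v$ share an agent. An agent conflicts with at most $\ell\cdot4\ell\cdot\ell=L/2$ others. By Theorem \ref{thm:haxell}, we can select pairwise vertex-disjoint cycles of $\mathcal F$ that together meet every block.

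Let $p(u)$ be the successor of $u$ on its selected cycle if $u$ lies on one, and let $p(u)=\pi(u)$ otherwise. The agents moved by $p$ are those moved by $\pi$ together with those on selected cycles, and $p$ maps this set into itself. It remains to bound the width.

A cycle of $\pi$ that meets no selected cycle is a component of $G_p$ on its own. It contains no block, so it has fewer than $L$ agents. Every other component consists of one selected cycle $C$ and, for each $v\in C$, the maximal run of agents that immediately precede $v$ under $\pi$ and lie on no selected cycle. Such a run contains no whole block, so it has at most $3(L-1)$ agents. The component therefore has at most $3L\ell=24\ell^4$ agents.
\end{proof}

We can now remove all short cycles from a known set of desires. Nobody's promise gets worse, and the tables grow by a factor that does not depend on $n$.

\begin{lemma}\label{lem:improve}
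Let $\ell\geq2$, let $q$ be a pointer map and let $S\subseteq D(q)$. Given only $q$, $S$ and each agent's ranking of its out-neighbours in $S$, one can construct a pointer map $q'$ such that
\begin{enumerate}[label=(\roman*)]
\item for every $u$, either $q'(u)=q(u)$ or $(u,q'(u))\in S$, and hence $D(q')\subseteq D(q)$;
\item $S\cap D(q')$ has no directed cycle of length at most $\ell$; and
\item the width of $q'$ is at most $576\ell^8$ times the width of $q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the family of directed cycles of length at most $\ell$ in $S$. Each agent orders the cycles through it by its preference for its successor on them, with ties broken arbitrarily. Take $x$ from Theorem \ref{thm:scarf}, and let $Z=\{u:\sum_{C\ni u}x_C=1\}$.

Round $3\ell x$ to an integer vector $z$ by Theorem \ref{thm:bf}, and let $\mathcal F$ contain $z_C$ copies of each cycle $C$. Every cycle $C$ in $\mathcal F$ has $x_C>0$. The number $d(u)$ of members of $\mathcal F$ through $u$ is at most $4\ell$ for all $u$, and at least $2\ell$ for $u\in Z$.

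Define a matrix $M$ as follows. For $u\neq v$, let $M_{uv}$ be the number of members of $\mathcal F$ that use the arc $(u,v)$, and let $M_{uu}=4\ell-d(u)$. The non-negative matrix $M/(2\ell)$ has all row and column sums equal to $2$, and its diagonal entries are at most $1$ on $Z$. By the integrality of network flows, its entries can be rounded up or down to integers without changing these sums. By K\H{o}nig's theorem, the rounded matrix is the sum of the matrices of two permutations $\pi_1,\pi_2$. Both satisfy the hypothesis of Lemma \ref{lem:cut}, and every agent of $Z$ is moved by at least one of them.

Let $p_1,p_2$ be the pointer maps that Lemma \ref{lem:cut} gives for $\pi_1,\pi_2$, and set
\[q'=p_2\triangleright(p_1\triangleright q).\]
Property (i) holds because all arcs of cycles in $\mathcal F$ lie in $S$. Property (iii) follows by applying Lemma \ref{lem:overlay} twice.

For (ii), let $C\in\mathcal C$. By Theorem \ref{thm:scarf}, some $u\in C\cap Z$ ranks every cycle $C'\ni u$ with $x_{C'}>0$ at least as high as $C$. Since $u\in Z$, the agent $q'(u)$ is the successor of $u$ on such a cycle. So $u$ weakly prefers $q'(u)$ to its successor on $C$, and the arc of $C$ leaving $u$ is not in $D(q')$.
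\end{proof}

\subsection{A Small Family of Tournaments}

Covering all digraphs without opposite arcs takes all $2^{\binom n2}$ tournaments. Far fewer are needed once other short cycles are excluded too. The halving argument below is that of \cite{ahhm}, and we include it for completeness.

\begin{lemma}\label{lem:tournaments}
For every integer $k\geq1$ there is a family $\mathcal T$ of tournaments on $A$, with $\log|\mathcal T|\leq8n^{1+1/k}\log^2n$, such that every digraph on $A$ without directed cycles of length at most $2k$ is contained in a member of $\mathcal T$.
\end{lemma}
\begin{proof}
For a set $F$ of arcs, call a simple graph $E$ on $A$ \emph{free for $F$} if, for every orientation $\vec E$ of $E$, the digraph $F\cup\vec E$ has no directed cycle of length at most $2k$. Let $\sigma(F)$ be the number of graphs that are free for $F$. A free graph has no cycle of length at most $2k$, so it has at most $2n^{1+1/k}$ edges. Hence
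\[\log\sigma(\varnothing)\leq t:=4n^{1+1/k}\log n.\]

For distinct agents $u,v$, we claim that
\begin{equation}\label{eq:halve}
\sigma(F\cup\{(u,v)\})+\sigma(F\cup\{(v,u)\})\leq\sigma(F).
\end{equation}
A graph counted on the left is free for $F$. It does not contain the edge $\{u,v\}$, since one orientation of that edge would create a cycle of length $2$. If a graph $E$ is counted in both terms, then $E$ with the edge $\{u,v\}$ added is also free for $F$. This proves \eqref{eq:halve}.

Let $T_F$ be the tournament that contains, from each pair of opposite arcs, the one giving the larger term in \eqref{eq:halve}, with ties broken in a fixed way. Then $\sigma(F\cup\{a\})\leq\sigma(F)/2$ for every arc $a\notin T_F$. Put $\mathcal T=\{T_F:|F|\leq t\}$, so that $|\mathcal T|\leq n^{2t}$.

Now let $D$ have no directed cycle of length at most $2k$. Start with $F=\varnothing$ and, while $D\not\subseteq T_F$, add an arc of $D\setminus T_F$ to $F$. Each step at least halves $\sigma(F)$. Since $F\subseteq D$, the edgeless graph remains free for $F$, so $\sigma(F)\geq1$. The process thus stops after at most $t$ steps, with $D\subseteq T_F\in\mathcal T$.
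\end{proof}

\section{Application to Preference Elicitation}\label{sec:elicit}

\subsection{Sampling Desires}

The planner will maintain a positive weight $w(a)$ on every arc $a$. We write $w(V)$ for the total weight of a set $V$ of arcs. An \emph{$N$-sample} of a digraph $D$ is obtained by drawing $\min\{N,|D|\}$ arcs of $D$ without replacement, each time with probability proportional to weight. The planner can sample from $D(q)$ without knowing it.

\begin{lemma}\label{lem:sample}
Given $q$ and $w$, the planner can obtain an $N$-sample $S$ of $D(q)$, together with each agent's ranking of its out-neighbours in $S$, using $O((n+N)\log n)$ menu queries.
\end{lemma}
\begin{proof}
Give every arc $a$ an independent exponential clock of rate $w(a)$, and sort all arcs by their clocks. By memorylessness, the first $\min\{N,|D(q)|\}$ arcs of $D(q)$ in this order form an $N$-sample.

For an agent $u$, the first arc of $D(q)$ that leaves $u$ after a given position in the order can be found, or shown not to exist, by binary search with $O(\log n)$ queries of the form $(u,Y,q(u))$. Begin by finding the first such arc for each agent. Then repeatedly move the earliest of these candidates to $S$ and replace it by the next arc of $D(q)$ leaving the same agent. This takes at most $n+N$ searches. Finally, sorting the out-neighbours of all agents and detecting ties takes $O(N\log n)$ comparison queries.
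\end{proof}

\subsection{The Elicitation Algorithm}

Take $\mathcal T$ from Lemma \ref{lem:tournaments}, and set
\[K=\lceil4n^{1/k}\rceil,\qquad N=\big\lceil K\ln\big(8k\,n^n|\mathcal T|\big)\big\rceil.\]
For $k\leq n$ we have $N=O(n^{1+2/k}\log^2n)$. Algorithm \ref{alg:elicit} works in attempts of $4k$ rounds each. A round samples desires, improves the pointer map, and chooses a tournament that contains the sampled desires that remain. It then increases the weight of all arcs outside this tournament, so that any desires among them are more likely to be sampled later. An attempt ends by checking that no heavy arc is a desire.

\begin{algorithm}[!htb]
\begin{algorithmic}[1]
\Loop
\State $q\gets$ the identity map; $w(a)\gets1$ for every arc $a$
\For{$4k$ rounds}
\State obtain an $N$-sample $S$ of $D(q)$ and the rankings on $S$ \Comment{Lemma \ref{lem:sample}}
\State construct $q'$ from $q$ and $S$, with $\ell=2k$ \Comment{Lemma \ref{lem:improve}}
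\State choose $T\in\mathcal T$ with $S\cap D(q')\subseteq T$ \Comment{Lemma \ref{lem:tournaments}}
\State $w(a)\gets K\cdot w(a)$ for every arc $a\notin T$
\State $q\gets q'$
\EndFor
\State ask each $u$ the query $(u,Y_u,q(u))$, where $Y_u=\{v\neq u:w(u,v)\geq K^{2k}\}$
\If{all answers are ``no''}
\State \Return $G_q$
\EndIf
\EndLoop
\end{algorithmic}
\caption{Elicits a stable seating}\label{alg:elicit}
\end{algorithm}

Choosing $T$ needs no further queries: by Lemma \ref{lem:improve}(i), the set $S\cap D(q')$ is determined by the rankings on $S$.

\begin{lemma}\label{lem:correct}
Every graph returned by Algorithm \ref{alg:elicit} is a stable $(5k)^{32k}$-seating.
\end{lemma}
\begin{proof}
The identity has width $1$, and each round multiplies the width by at most $576(2k)^8\leq(5k)^8$. This gives the bound on the table size.

Each round multiplies exactly one of $w(u,v)$ and $w(v,u)$ by $K$. At the end of an attempt, $w(u,v)\,w(v,u)=K^{4k}$, so $v\in Y_u$ or $u\in Y_v$. If all answers are ``no'', then at least one of $(u,v)$ and $(v,u)$ is not in $D(q)$. Stability follows from Observation \ref{obs:stable}.
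\end{proof}

\begin{lemma}\label{lem:success}
On every instance, each attempt returns a graph with probability at least $1/2$.
\end{lemma}
\begin{proof}
We track the potential $\Phi=w(D(q))$, which is initially $n(n-1)$. Fix the state at the start of a round. For each pointer map $r$ and each $T\in\mathcal T$, let
\[V(r,T)=\big(D(q)\cap D(r)\big)\setminus T.\]
There are at most $n^n|\mathcal T|$ such sets, and they are fixed before $S$ is drawn. Call the round \emph{good} if $S$ meets every one of them that has weight greater than $\Phi/K$.

If $|D(q)|\leq N$, then $S=D(q)$ and the round is good. Otherwise, fix one of the sets of weight greater than $\Phi/K$. As long as the sample has missed it, the next draw hits it with probability greater than $1/K$. It is therefore missed with probability at most $e^{-N/K}$. By the union bound and the choice of $N$, the round is good with probability at least $1-1/(8k)$.

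Now consider the $q'$ and $T$ chosen in a good round. Since $D(q')\subseteq D(q)$, we have $V(q',T)=D(q')\setminus T$. This set is disjoint from $S$ by the choice of $T$, so its weight before the update is at most $\Phi/K$. The potential after the round is thus at most $\Phi+(K-1)\Phi/K\leq2\Phi$.

With probability at least $1/2$, all $4k$ rounds are good. The final potential is then less than $2^{4k}n^2\leq K^{2k}$. No arc of $D(q)$ can have weight at least $K^{2k}$, so all answers are ``no''.
\end{proof}

\begin{theorem}[Restatement of Theorem \ref{thm:upper}]
For integers $3\leq k\leq n$ and $s\geq(5k)^{32k}$, Algorithm \ref{alg:elicit} solves {\sc $s$-SeatsElicitation} without error, using $O(k\,n^{1+2/k}\log^3n)$ menu queries in expectation on every instance.
\end{theorem}
\begin{proof}
The output is correct by Lemma \ref{lem:correct}. By Lemma \ref{lem:sample}, an attempt asks $O(k(n+N)\log n)$ queries, and by Lemma \ref{lem:success} the expected number of attempts is at most $2$.
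\end{proof}

\section{Lower Bounds for Small and Acyclic Tables}\label{sec:lower}

\subsection{Hiding Blocking Pairs}

We hide potential blocking pairs among the edges of a graph $H$ whose cycles are not available to the planner. On suitable instances, every table then contains an unhappy agent, and the planner must make sure that no hidden pair joins two unhappy agents.

We use the Hellinger distance $h$ between distributions, defined by $h^2(\mu,\nu)=1-\sum_\tau\sqrt{\mu(\tau)\nu(\tau)}$, and three standard facts about it (see \cite{bjks}). It is a metric. The total variation distance between $\mu$ and $\nu$ is at most $\sqrt2\,h(\mu,\nu)$. Finally, if $y$ is a uniform bit and $\Pi$ has distribution $\mu_y$ given $y$, then the mutual information satisfies $I(y;\Pi)\geq h^2(\mu_0,\mu_1)$.

\begin{proposition}\label{prop:hide}
Let $0<\alpha\leq1$, and let $H$ be a graph on $A$ with $m\geq1$ edges in which every set of at least $n/s$ agents spans at least $\alpha m$ edges. Suppose that an algorithm of cost $Q$ solves {\sc $s$-SeatsElicitation} with probability at least $2/3$ on every strict instance. If $H$ has no cycle of length at most $s$, or if the algorithm only outputs forests, then
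\[6Q+n\geq\alpha^2m/3000.\]
\end{proposition}
\begin{proof}
\emph{The instances.} Let $J$ be a digraph whose arcs lie along edges of $H$, and say that $u$ \emph{likes} $v$ if $(u,v)\in J$. In the instance associated with $J$, each agent ranks the agents it likes above all others, and orders both groups according to a fixed order of $A$.

For every edge $e$ of $H$, choose a uniform orientation $d_e$ and a uniform bit $y_e$. Put $r=\lceil2/\alpha\rceil\leq3/\alpha$, and choose uniform edges $e_1,\dots,e_r$ of $H$. All these choices are independent. Let $J_0=\{d_e:y_e=1\}$, and let $J_i$ be obtained from $J_{i-1}$ by adding both orientations of $e_i$.

Apply Observation \ref{obs:yao} to the distribution of $J_r$. After the resulting deterministic algorithm has chosen its seating, ask each agent whether it likes one of its neighbours. Let $X$ be the set of agents who answer ``no''. The whole transcript has at most $\Lambda=6Q+n$ bits and determines $X$. Each of its bits depends only on the earlier bits and on the set of agents that one agent likes. Let $\Pi_i$ be the transcript on $J_i$.

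Let $\mathcal E_i$ be the event that one of $e_1,\dots,e_r$ has both ends in the set $X$ determined by $\Pi_i$. Two agents of $X$ who like each other block the seating, so
\begin{equation}\label{eq:end}
\Pr[\mathcal E_r]\leq1/2.
\end{equation}

\emph{The run on $J_0$.} Here every table contains an agent of $X$. Otherwise, by repeatedly passing to a liked neighbour within a table, we would find a directed cycle of $J_0$. As $J_0$ has no opposite arcs, this would be a cycle of length between $3$ and $s$ in both $H$ and the seating, contrary to our assumption. Thus $|X|\geq n/s$, and $X$ spans at least $\alpha m$ edges. Since $\Pi_0$ is independent of $e_1,\dots,e_r$,
\begin{equation}\label{eq:start}
\Pr[\mathcal E_0]\geq1-(1-\alpha)^r\geq5/6.
\end{equation}

\emph{Adding one pair.} We claim that, for $1\leq i\leq r$,
\begin{equation}\label{eq:step}
|\Pr[\mathcal E_i]-\Pr[\mathcal E_{i-1}]|\leq6\sqrt{\Lambda/m}.
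\end{equation}
Condition on $e_1,\dots,e_{i-1}$, and let $P$ be the set of these edges. Consider an edge $e=\{u,v\}\notin P$, and fix the orientations $d_{-e}$ of all other edges. For $a,b\in\{0,1\}$, modify $J_{i-1}$ on $e$ so that it contains $(u,v)$ exactly if $a=1$, and $(v,u)$ exactly if $b=1$. Let $\mu_{ab}$ be the resulting distribution of the transcript, over the random bits of the other edges.

With $d_{-e}$ fixed, each of these bits affects at most one agent, so the inputs of different agents are independent. The inputs that produce a given transcript $\tau$ form a product set over the agents. Hence $\mu_{ab}(\tau)$ is a product with one factor per agent, in which only the factor of $u$ depends on $a$ and only the factor of $v$ depends on $b$. It follows that $\mu_{00}(\tau)\mu_{11}(\tau)=\mu_{10}(\tau)\mu_{01}(\tau)$, and so
\[h(\mu_{00},\mu_{11})=h(\mu_{10},\mu_{01})\leq h(\mu_{00},\mu_{10})+h(\mu_{00},\mu_{01})=:\eta_e.\]
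All four distributions are thus within Hellinger distance $\eta_e$ of $\mu_{00}$, and within $2\eta_e$ of $\mu_{11}$.

Given $e_i=e$ and $d_{-e}$, the transcript $\Pi_i$ has distribution $\mu_{11}$, while the distribution of $\Pi_{i-1}$ is a mixture of $\mu_{00}$, $\mu_{10}$ and $\mu_{01}$. Their total variation distance is at most $2\sqrt2\,\eta_e$. If $e_i\in P$, then $\Pi_i=\Pi_{i-1}$.

The bits $y_e$ are independent given $d$. Averaging over the two values of $d_e$ in each term, we obtain
\[\Lambda\geq I(y;\Pi_{i-1}\mid d)\geq\sum_{e\notin P}I(y_e;\Pi_{i-1}\mid d)\geq\sum_{e\notin P}\mathbb E\left[\frac{h^2(\mu_{00},\mu_{10})+h^2(\mu_{00},\mu_{01})}2\right]\geq\frac14\sum_{e\notin P}\mathbb E[\eta_e^2],\]
where the expectations are over $d_{-e}$. By the Cauchy--Schwarz inequality, the total variation distance between $(\Pi_{i-1},e_i)$ and $(\Pi_i,e_i)$ is at most
\[\frac{2\sqrt2}m\sum_{e\notin P}\mathbb E[\eta_e]\leq2\sqrt2\,\sqrt{4\Lambda/m}\leq6\sqrt{\Lambda/m}.\]
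The edges $e_{i+1},\dots,e_r$ are independent of both pairs, so \eqref{eq:step} follows by averaging over $e_1,\dots,e_{i-1}$.

Combining \eqref{eq:end}, \eqref{eq:start} and \eqref{eq:step} gives $6r\sqrt{\Lambda/m}\geq1/3$. Hence $\Lambda\geq m/(18r)^2\geq\alpha^2m/3000$.
\end{proof}

\subsection{Choosing the Host Graph}

We need a graph of large girth in which every large set spans a constant fraction of the edges. A bipartite graph will not do, since all unhappy agents might lie on one side.

\begin{lemma}\label{lem:host}
Fix $s\geq3$, and put $t=\lfloor s/2\rfloor$ and $\gamma=1/(2t-1)$. There is $\alpha>0$ such that, for all large $n$, some graph $H$ on $A$ with $m=\Omega(n^{1+\gamma})$ edges has no cycle of length at most $s$, and every set of at least $n/s$ agents spans at least $\alpha m$ edges of $H$.
\end{lemma}
\begin{proof}
Fix a graph $F$, on $f$ vertices say, that has no cycle of length at most $s$ and whose independent sets have fewer than $f/(4s)$ vertices. Partition $A$ into $f$ classes of size at most $2n/f$, one for each vertex of $F$. Let $H_0$ join two agents whenever their classes are adjacent in $F$. An odd cycle of $H_0$ maps to a closed odd walk of the same length in $F$, so $H_0$ has no odd cycle of length at most $s$.

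Let $|X|\geq n/s$, and call a class \emph{heavy} if it contains at least $n/(2sf)$ agents of $X$. The heavy classes contain at least $n/(2s)$ agents of $X$ in total, so there are at least $f/(4s)$ of them. Two of them are adjacent, and hence $X$ spans at least $\beta n^2$ edges of $H_0$, where $\beta=(2sf)^{-2}$. For $s=3$, we take $H=H_0$ and $\alpha=\beta$.

For $s\geq4$, choose $0<c\leq1$ with $tc^{2t-1}\leq\beta/8$, and keep each edge of $H_0$ independently with probability $\rho=cn^{\gamma-1}$. For large $n$, the expected number of cycles of length at most $s$ is at most
\[\sum_{j=2}^t(n\rho)^{2j}\leq t(n\rho)^{2t}=tc^{2t-1}\rho n^2\leq\beta\rho n^2/8.\]
With probability at least $1/2$, there are at most $\beta\rho n^2/4$ such cycles. Since $\rho n^2=cn^{1+\gamma}$, Chernoff bounds and a union bound over the at most $2^n$ sets $X$ show that, with probability $1-o(1)$, at most $\rho n^2$ edges are kept and every $X$ as above spans at least $\beta\rho n^2/2$ of them. Fix an outcome with all three properties and delete one edge from each cycle of length at most $s$. Every $X$ still spans at least $\beta\rho n^2/4$ edges, so the resulting graph works with $\alpha=\beta/4$.
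\end{proof}

\begin{theorem}[Restatement of Theorem \ref{thm:lower}]
For fixed $s\geq3$, every algorithm that solves {\sc $s$-SeatsElicitation} with probability at least $2/3$ on every strict instance has cost $\Omega(n^{1+1/(2\lfloor s/2\rfloor-1)})$. If all tables that it outputs are trees, then it has cost $\Omega(n^2)$.
\end{theorem}
\begin{proof}
For the first claim, apply Proposition \ref{prop:hide} to the graph from Lemma \ref{lem:host}. For the second, apply it to the complete graph on $A$, for which we can take $\alpha=1/(2s^2)$ when $n\geq2s$. In both cases $\alpha$ is constant and $m/n\to\infty$, so $Q=\Omega(m)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Suppose that $s(n)\to\infty$. For large $n$, apply Theorem \ref{thm:upper} with the largest $k\leq\log n$ such that $(5k)^{32k}\leq s(n)$. Then $k\to\infty$, so the cost is $n^{1+o(1)}$. If $s(n)$ does not tend to infinity, then it takes some fixed value $s$ for infinitely many $n$. Theorem \ref{thm:lower}(a) applies to all sufficiently large such $n$ and rules out cost $n^{1+o(1)}$.
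\end{proof}

\section{Conclusion}\label{sec:conclusion}

The freedom to design the seating graph has two separate benefits. Three seats per table guarantee that a stable arrangement exists \cite{glitzner}, but finding one still takes quadratically many queries. Larger tables of constant size reduce this to $O(n^{1+\varepsilon})$ queries for any $\varepsilon>0$, provided that they may contain cycles.

Several questions remain open. For large fixed $s$, our bounds place the optimal exponent between $1+\Omega(1/s)$ and $1+O(\log\log s/\log s)$, and we do not know its true order. The table sizes in Theorem \ref{thm:upper} are far too large for practical use, so it would be valuable to know whether four seats already allow $o(n^2)$ queries, and whether round tables of bounded size do. Finally, our planner uses Scarf's lemma, whose search version is PPAD-hard in general \cite{kintali}, and a family of tournaments defined by counting. We leave open whether the same number of queries can be achieved in polynomial time, or without randomness.

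\end{document}
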